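# Consistent Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattanzi and Vassilvitskii showed that a good $k$-clustering can be maintained online with very few changes, and asked about graph problems and other clustering objectives. We study this question for all submodular objectives. Let $F_1\le F_2\le\cdots$ be nonnegative submodular functions on $n$ elements, revealed online, with polynomially many steps and a polynomial range of values. We maintain a set whose expected cost at each time is at most $1+\epsilon$ times the current minimum, while *every element* enters or leaves the set only $O(\epsilon^{-1}\operatorname{polylog} n)$ times in total. This general algorithm takes exponential time, and its cost guarantee assumes an input fixed in advance. For minimum source–sink cuts in directed graphs and hypergraphs under insertions, we obtain a bound of the same form with a deterministic polynomial-time algorithm that is $(1+\epsilon)$-approximate at all times. We also show that $\Omega(\epsilon^{-1}\log n)$ changes per element are necessary, and that without submodularity $\Omega(n)$ are.

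## 1. Introduction

Many ways of splitting data into two groups amount to minimizing a submodular function. The standard example is a minimum cut that separates positive from negative examples in a similarity graph (Blum & Chawla, 2001). Directed edges express implications, hyperedges express groups that should stay together, and entropies express statistical dependence. As evidence arrives, terms are added to the objective and the best split moves.

Each item that switches sides has a cost, since it must be relabeled, migrated, or fed again to a downstream learner. Lattanzi & Vassilvitskii (2017) modeled this for $k$-clustering: stay approximately optimal at all times, and minimize the total number of changes. They closed by proposing the same question for online graph problems and other kinds of clustering.

### 1.1. Consistency for every element

Their method is to recompute rarely. For cuts this cannot be enough, because any algorithm can be forced to change its solution at $\Omega(n)$ different times, and each recomputation may move every vertex.

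Nor is it clear that repairs can be kept local. One heavy edge can make the current cut useless, and moving one of its endpoints can force many other vertices to follow.

We show that the changes can nevertheless be arranged so that no element moves more than polylogarithmically often. Apart from size bounds, we only need the objective to be submodular and to grow over time.

### 1.2. Our Contributions

Let $N$ be a known bound on the number of elements, the number of steps and the range of the objective.

- **All submodular functions (Theorem 5.8).** For every pointwise nondecreasing sequence of nonnegative submodular functions, fixed in advance, we maintain a set $S_t$ with $\mathbb E\,F_t(S_t)\le(1+\epsilon)\min F_t$ for each $t$. With certainty, each element changes membership $O(\epsilon^{-1}\operatorname{polylog}N)$ times. The algorithm takes exponential time, and its only randomness is one threshold.
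- **Directed minimum cuts (Theorem 6.1).** Under arc insertions of total integer weight at most $N$, a deterministic $\operatorname{poly}(N)$-time algorithm keeps a $(1+\epsilon)$-approximate minimum source–sink cut at all times. Each vertex switches sides $O(\epsilon^{-1}\operatorname{polylog}N)$ times. The result extends to hypergraphs.
- **Lower bounds (Lemma 3.2).** Both bounds are optimal up to the polylogarithmic factor, and no such bound holds for general set functions.

The exponents of the logarithms are large, and we have not optimized them.

### 1.3. Related Work

For $k$-median, Fichtenberger et al. (2021) reduced the number of center changes to $k\operatorname{polylog}n$. Chakraborty et al. (2025) study changes to point labels. The closest guarantee in form to ours is that of Cohen-Addad et al. (2022), who maintain a constant approximation for correlation clustering with $O(\log n)$ changes per vertex. Consistency has also been studied for submodular maximization (Dütting et al., 2024) and submodular cover (Gupta & Levin, 2020).

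For submodular minimization, Hazan & Kale (2012) bound regret rather than changes. Liu et al. (2024) give an algorithm for undirected source–sink cuts with Lipschitz constant $O(n/\lambda_2)$ and additive error $O(\lambda_2)$, where $\lambda_2$ is the algebraic connectivity. They report knowing no explicit recourse bound for this problem from dynamic algorithms. Incremental flow algorithms (Chen et al., 2024) bound the total running time rather than the movement of each vertex.

The best general bound that we can derive from earlier work uses nested convex body chasing (Bubeck et al., 2020). Follow the Steiner point of a sublevel set of the Lovász extension, and round at a random threshold. This gives $\tilde O(\sqrt n/\epsilon)$ expected changes per element *on average*. Our bound is polylogarithmic and holds for each element.

We borrow several tools. Lemma 5.1 is the symmetric case of an argument of Razborov (1992), and Lemma 5.2 adapts the slice trick of Berkowitz (1982). Lemma 5.4 is in the spirit of defensive forecasting (Vovk et al., 2005). The features in Section 5.4 resemble the partitions of unity of Lee & Naor (2005) and the oblivious routings for transshipment of Rozhoň et al. (2022).

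## 2. Preliminaries

Let $V$ be a set of $n$ elements. A set function $F$ is *submodular* if $F(X\cap Y)+F(X\cup Y)\le F(X)+F(Y)$ for all $X,Y$.

The input is a sequence $F_1\le\dots\le F_T$ of submodular functions on $V$, where $F_t$ is revealed at time $t$. We write $\mathsf{opt}_t=\min_S F_t(S)$. The differences $F_{t+1}-F_t$ need not be submodular.

We assume that $n+2\le N$, that $T\le N$, and that all values lie in $\{0\}\cup[1,N]$. We take $1/N\le\epsilon\le1$; for smaller $\epsilon$, recomputing at every step already meets our bounds. Set
$$\ell=\lceil 10\log_2N\rceil+\ell_0,\qquad \kappa=\frac1{36\ell^2},$$
where $\ell_0$ is a sufficiently large absolute constant. In particular, $N^4\ell^{25}2^{-\ell}$ is smaller than any constant we need.

Add two dummy elements to get $U=V\cup\{\top,\bot\}$, and write $S^+=S\cup\{\top\}$ for $S\subseteq V$. For $y\in\mathbb R^U$ let $\operatorname{osc}(y)=\max y-\min y$.

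Call a submodular function $G$ on $U$ *normalized* if $G(\emptyset)=G(U)=0$. Its Lovász extension is
$$\hat G(y)=\int_{-\infty}^{\infty}G(\{v:y(v)>\theta\})\,d\theta .$$
It is convex (Lovász, 1983) and positively homogeneous, hence subadditive. It is unchanged when a constant is added to $y$. Also $\hat G(\mathbf 1_X)=G(X)$ and $\hat G(y)\le\operatorname{osc}(y)\max G$.

A *forecast* is a pair $(x,d)$, where $d$ is a pseudometric on $U$ with values in $[0,1]$, and $x\in\mathbb R^U$ satisfies
$$x(\top)=1,\qquad x(\bot)=0,\qquad |x(u)-x(v)|\le d(u,v).$$
A random set $S\subseteq V$ *induces* the forecast
$$x(v)=\Pr[v\in S^+],\qquad d(u,v)=\Pr[\text{exactly one of }u,v\text{ is in }S^+].$$
A vector $r$ is $\kappa$-Lipschitz for $d$ if $|r(u)-r(v)|\le\kappa\,d(u,v)$ for all $u,v$.

In the *cut problem*, arcs on $U$ arrive with positive integer weights of total at most $N$, and $F_t(S)$ is the weight of the arcs leaving $S^+$ at time $t$.

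## 3. Consistency

**Definition 3.1.** *A sequence $S_1,\dots,S_T\subseteq V$ is $(\alpha,\beta)$-consistent if:*

*(i) **Approximation.** $F_t(S_t)\le\alpha\cdot\mathsf{opt}_t$ for every $t$.*

*(ii) **Consistency.** Every $v\in V$ lies in $S_t\triangle S_{t-1}$ for at most $\beta$ values of $t$.*

*A random sequence is $(\alpha,\beta)$-consistent in expectation if (i) holds for $\mathbb E\,F_t(S_t)$ and (ii) holds with certainty.*

The total number of changes, which is the measure of Lattanzi and Vassilvitskii, is then at most $n\beta$.

### 3.1. Lower bounds

**Lemma 3.2.** *Consider any online algorithm with $\mathbb E\,F_t(S_t)\le(1+\epsilon)\mathsf{opt}_t$ for all $t$. In expectation:*

*(a) If $N\ge(8n/\epsilon)^2$, it makes $\Omega(n\epsilon^{-1}\log N)$ changes on some cut instance.*

*(b) It changes its solution at $\Omega(n)$ different times on some cut instance.*

*(c) If the $F_t$ need not be submodular, it makes $\Omega(n^2)$ changes on some instance.*

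*Proof.* (a) Let $W_0=\lceil1/\epsilon\rceil$ and $W_{i+1}=\lceil(1+4\epsilon)W_i\rceil\le(1+5\epsilon)W_i$. In round $i$, for every $v$, raise to $W_i$ the total weight from $\top$ to $v$ if $i$ is even, and from $v$ to $\bot$ if $i$ is odd.

After round $i\ge1$ the optimum is $nW_{i-1}$, and each vertex on the wrong side adds at least $4\epsilon W_{i-1}$. So at most $n/4$ vertices are wrong in expectation. The correct side alternates, so each further round forces $n/2$ expected changes. The weight budget allows $\Omega(\epsilon^{-1}\log N)$ rounds.

(b) For each $v$ in turn, insert $(\top,v)$ or $(v,\bot)$ at random. The optimum stays $0$, and each insertion forces a change with probability $1/2$.

(c) Take a binary code of length $n$ with $\Omega(n)$ message bits and distance $\Omega(n)$. Reveal a random message one bit at a time. Let $F_t$ be $0$ on the codewords that agree with the revealed bits and $1$ elsewhere. Each new bit rules out the current codeword with probability $1/2$, which costs $\Omega(n)$ changes. □

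## 4. Warm up: Zero Cost

**Lemma 4.1.** *While $\mathsf{opt}_t=0$, there is a deterministic $(1,1)$-consistent algorithm.*

*Proof.* By submodularity and nonnegativity, the sets of cost zero are closed under intersection. Output the smallest one. The family of such sets only shrinks, so its smallest member only grows. □

For cuts, this is the set reachable from $\top$. The argument fails once the optimum is positive, because near-minimizers are not closed under intersection.

## 5. Main Algorithm

### 5.1. Main ideas

We work in phases during which the optimum barely grows, so the near-optimal sets form a shrinking family. Take a distribution on this family, with forecast $(x,d)$. Rounding $x$ at a random threshold gives a good set, but $x$ may change in every coordinate at every step. We remove this movement in three steps.

First, we show that $x+r$ is also a good fractional solution whenever $r$ is $\kappa$-Lipschitz for $d$ (Section 5.2). This is the room we have for ignoring changes in $x$.

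Second, we choose the forecasts so that each of polynomially many prescribed statistics changes noticeably only polylogarithmically often (Section 5.3).

Third, we give each element a few statistics that describe its neighborhoods in $d$ at all scales. On the elements whose statistics have barely moved, the whole change of forecast can be absorbed into $r$. These elements keep their values exactly (Section 5.4).

### 5.2. Lipschitz perturbations are cheap

**Lemma 5.1** (after Razborov). *Let $\Gamma$ be a nonnegative normalized submodular function with $\Gamma(X)=\Gamma(U\setminus X)$. Every set $X$ in the Boolean algebra generated by $A_1,\dots,A_m$ satisfies $\Gamma(X)\le2\sum_i\Gamma(A_i)$.*

*Proof.* The function $\Gamma$ is subadditive. Submodularity for $A$ and $U\setminus R$, together with symmetry, gives
$$\Gamma(A\setminus R)+\Gamma(R\setminus A)\le\Gamma(A)+\Gamma(R).\tag{1}$$
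Let $R_i$ be a uniformly random member of the algebra generated by $A_1,\dots,A_i$, so that $\Gamma(R_0)=0$. If $R,R'$ are independent copies of $R_{i-1}$, then $(A_i\setminus R)\cup(R'\setminus A_i)$ is distributed as $R_i$. By subadditivity and (1),
$$\mathbb E\,\Gamma(R_i)\le\Gamma(A_i)+\mathbb E\,\Gamma(R_{i-1}).$$
Finally, $X$ is the symmetric difference of $R_m$ and $R_m\triangle X$, and both are uniform. By (1), $\Gamma(X)\le2\,\mathbb E\,\Gamma(R_m)$. □

For a function that is not symmetric, taking complements can be arbitrarily expensive. However, on a level set of a sum $h_1+\dots+h_k$, negating one term is the same, up to a constant, as adding up the others. The next lemma uses this.

**Lemma 5.2.** *Let $G\ge0$ be normalized and submodular. Let $h_1,\dots,h_k\in\mathbb Z^U$ and $H=\sum_ih_i$. Suppose that $\operatorname{osc}(\varphi)\le1$ and that $\varphi(v)$ depends only on $(h_1(v),\dots,h_k(v))$. Then*
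$$\hat G(H+\varphi)\le(2k+2)\sum_i\hat G(h_i).$$

*Proof.* Write $\Sigma=\sum_i\hat G(h_i)$, so that $0\le\hat G(H)\le\Sigma$. Define
$$J(X)=\sum_{c\in\mathbb Z}\Big[G\big(\{H>c\}\cup(X\cap\{H=c\})\big)-G(\{H>c\})\Big].$$
This function is submodular. It is normalized, because the sum for $X=U$ telescopes.

For $z\in[0,1]^U$, split the integral defining $\hat G(H+z)$ at the integers. This gives
$$\hat G(H+z)=\hat G(H)+\hat J(z).\tag{2}$$
By translation, (2) holds whenever $\operatorname{osc}(z)\le1$. Subadditivity and homogeneity then give $\hat J(z)\le\hat G(z)$ for all $z$. Taking $z$ to be a small negative multiple of $H$ gives $\hat J(-H)=-\hat G(H)$.

Let $\Gamma(X)=J(X)+J(U\setminus X)$. It satisfies the hypotheses of Lemma 5.1, and $\hat\Gamma(z)=\hat J(z)+\hat J(-z)$. Since $-h_i=\sum_{j\ne i}h_j-H$,
$$\sum_{c\in\mathbb Z}\Gamma(\{h_i>c\})=\hat\Gamma(h_i)\le\sum_j\hat J(h_j)+\hat J(-H)\le\Sigma .$$
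Every level set of $\varphi$ lies in the algebra generated by the sets $\{h_i>c\}$. Lemma 5.1 therefore gives $\hat\Gamma(\varphi)\le2k\Sigma$. By (2) and $G\ge0$,
$$\hat G(H+\varphi)\le\hat G(H+\varphi)+\hat G(H-\varphi)=2\hat G(H)+\hat\Gamma(\varphi)\le(2k+2)\Sigma.\qquad\square$$

**Lemma 5.3.** *Let $G\ge0$ be normalized and submodular. Let a random set $S$ with $\mathbb E\,G(S^+)\le\gamma$ induce $(x,d)$. If $r$ is $\kappa$-Lipschitz for $d$, then*
$$\hat G(x+r)\le18\ell\gamma+2^{-\ell}\max G.$$

*Proof.* We may assume $r(\bot)=0$, so $|r|\le\kappa$. For each level $j=0,\dots,\ell$, draw $4\ell$ independent vectors, each a sum of $2^j$ independent copies of $\mathbf 1_{S^+}$. A *cell* of level $j$ is a maximal set of elements on which all these vectors are constant.

Suppose $d(u,v)>2^{-j}$, and consider one vector of level $j$. With probability at least $1-1/\mathrm e$, some summand differs at $u$ and $v$. Given which summands differ, their signs are i.i.d., so they cancel with probability at most $1/2$. The vector thus separates $u$ from $v$ with probability at least $0.3$.

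Let $\mathcal E$ be the event that, for all $j$, every cell of level $j$ has diameter at most $2^{-j}$. It fails with probability at most $\ell N^2\,0.7^{4\ell}\le2^{-\ell}$.

Put $r_0=0$. For $j\ge1$, let $r_j(v)$ be the value of $r$ at the first element of the level-$j$ cell of $v$. On $\mathcal E$ we have $|r_j-r|\le\kappa2^{-j}$, and so $\operatorname{osc}(r_j-r_{j-1})\le6\kappa2^{-j}$.

Let $H_j$ be the sum of the $8\ell$ vectors of levels $j-1$ and $j$. It is a sum of $m_j=6\ell2^j$ indicator vectors. Define
$$\varphi_j=\mathbf 1_{\mathcal E}\,\ell m_j(r_j-r_{j-1}),\qquad Y=\frac1\ell\sum_{j=1}^\ell\frac{H_j+\varphi_j}{m_j}.$$
Then $\operatorname{osc}(\varphi_j)\le36\ell^2\kappa=1$. Lemma 5.2 applies to every outcome, and with subadditivity it gives
$$\mathbb E\,\hat G(H_j+\varphi_j)\le(16\ell+2)m_j\gamma .$$
By convexity, $\hat G(\mathbb EY)\le18\ell\gamma$.

Finally, $\mathbb EY=x+\mathbb E[\mathbf 1_{\mathcal E}r_\ell]$. This differs from $x+r$ by at most $2\kappa2^{-\ell}$ in each coordinate, so the difference has oscillation at most $2^{-\ell}$. □

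### 5.3. Slowly changing forecasts

A *test* is an affine map $c$ from forecasts to nonnegative vectors with at most $\mathrm e^\ell$ coordinates, one of which is identically zero. Its *Gibbs vector* at a forecast $\xi$ is the probability vector $\pi(\xi)$ proportional to $\exp(-c(\xi))$.

Part (b) of the next lemma is used only in Section 6.

**Lemma 5.4.** *Fix $m$ tests, where $\ell\le m\le2^\ell$, and let $0<\eta\le1$. Let $K_0\supseteq K_1\supseteq\cdots$ be at most $N$ nonempty compact convex sets of forecasts, revealed online. We can deterministically choose $\xi_t\in K_t$ online so that the following hold.*

*(a) For each test, time splits into $O(\ell^2/\eta^2)$ intervals, within each of which any two of its Gibbs vectors are at $\ell_1$-distance at most $\eta$.*

*(b) Suppose that affine functions $\alpha_e$ from forecasts to $[0,1]$ also arrive, with weights $w_e\ge1$ of total at most $N$. Suppose those present at time $t$ satisfy $\sum_ew_e\alpha_e\le\gamma$ on $K_t$, for a known $\gamma\in[N2^{-\ell},N]$. Then*
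$$\sum_ew_e\max_t\alpha_e(\xi_t)\le4\ell^2\gamma,$$
*where each maximum is over the times at which $e$ is present.*

*Proof.* For each test $a$ keep a probability vector $p_a$ and a weight $\omega_a$. Initially $\omega_a=1$ and $p_a=p_a^\circ$, the point mass on the zero coordinate. For each $e$ keep a number $\bar\alpha_e$, initially $2^{-\ell}$. Define
$$L_a(p,\xi)=\langle p,c_a(\xi)\rangle+\sum_ip_i\ln p_i+\ell,$$
$$L_*(\bar\alpha,\xi)=m+\frac m{\ell\gamma}\sum_ew_e\big(\bar\alpha_e-\alpha_e(\xi)\ln(2^\ell\bar\alpha_e)\big).$$
If (b) is not needed, take $L_*=m$. We use three facts:

- $L_a\ge0$, and $L_a(p_a^\circ,\xi)=\ell$ for every $\xi$.
- $L_a(p,\xi)$ equals $\mathrm{KL}(p\,\|\,\pi_a(\xi))$ plus a term independent of $p$.
- If all $\bar\alpha_e\in[2^{-\ell},1]$, then $L_*\ge\frac m{\ell\gamma}\sum_ew_e\bar\alpha_e$ on $K_t$.

*The rule.* Let $\beta=\eta/24$ and $\iota=\min(\beta^2,4^{-\ell})$. At time $t$ consider the game with payoff
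$$L_*(\bar\alpha,\xi)+\sum_a\omega_a\Big(L_a(p_a,\xi)+\beta\|p_a-p_a^{\rm old}\|_1\Big).\tag{3}$$
The minimizer chooses probability vectors $p_a$ and numbers $\bar\alpha_e\in[\bar\alpha_e^{\rm old},1]$. The maximizer chooses $\xi\in K_t$. The payoff is continuous, convex for the minimizer and affine for the maximizer, so a saddle point exists.

Take a pair of strategies with duality gap at most $\iota$. These are the new $p_a$, the new $\bar\alpha_e$, and $\xi_t$. Then *reset* every test whose $p_a$ has traveled $\ell_1$-distance at least $4\ell/\beta$ since its last reset, or since the start. A reset sets $p_a=p_a^\circ$ and doubles $\omega_a$.

*The potential.* Let
$$\Pi=\max_{\xi\in K_t}\Big(L_*(\bar\alpha,\xi)+\sum_a\omega_aL_a(p_a,\xi)\Big)\ge0 .$$
Before any $e$ arrives, $\Pi=m\ell+m$. Shrinking $K_t$ does not increase it, and all arrivals together add at most $m$.

The minimizer in (3) may stay where it is. So each play of the game changes $\Pi$ by at most $\iota-\beta\sum_a\omega_a\|p_a-p_a^{\rm old}\|_1$. Resetting a test of weight $\omega$ adds at most $2\omega\ell$, while the preceding movement of that test has removed at least $4\omega\ell$. Hence at all times
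$$\Pi+\sum_{\text{resets}}2\omega\ell\le m\ell+2m+1\le2m\ell.\tag{4}$$

*Part (a).* By (4), each test is reset at most $\log_2(m+1)=O(\ell)$ times. So $p_a$ travels a total distance of $O(\ell^2/\eta)$.

The vector $p_a$ chosen at time $t$ is a best response to $\xi_t$ up to $\iota$. Compare it with $\pi=\pi_a(\xi_t)$ and apply Pinsker's inequality:
$$\tfrac12\|p_a-\pi\|_1^2\le\mathrm{KL}(p_a\|\pi)\le\beta\|p_a-\pi\|_1+\beta^2 .$$
Thus $\|p_a-\pi\|_1\le3\beta$.

Start a new interval whenever the Gibbs vector is more than $\eta/2$ from its value at the start of the current one. Between consecutive starts, $p_a$ travels at least $\eta/2-6\beta=\eta/4$. This proves (a).

*Part (b).* By (4), $\sum_ew_e\bar\alpha_e\le2\ell^2\gamma$. Suppose that $\alpha_e(\xi_t)>2\bar\alpha_e$ after the game at time $t$. Raising $\bar\alpha_e$ to $\alpha_e(\xi_t)$ would lower (3) by at least
$$\frac m{\ell\gamma}\Big(\ln2-\frac12\Big)2^{1-\ell}>\iota,$$
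a contradiction. So $\alpha_e(\xi_t)\le2\bar\alpha_e$. Since $\bar\alpha_e$ never decreases, (b) follows. □

### 5.4. From forecasts to a lazy vector

Fix a forecast $(x,d)$, and let $\rho_j=2^{-j}$ for $0\le j\le\ell$. Let $P_{j,v}$ be the distribution on $U$ with $P_{j,v}(u)\propto\exp(-d(u,v)/\rho_j)$. Its normalizing constant is at least $1$, so
$$P_{j,v}\{u:d(u,v)>\ell\rho_j\}\le N\mathrm e^{-\ell}\le2^{-\ell}.\tag{5}$$
For $j\ge1$ let $Q_{j,v}=P_{j,v}\otimes P_{j-1,v}$. Thus, for $z=(z_1,z_2)\in U^2$,
$$Q_{j,v}(z)\propto\exp(-D(v,z)/\rho_j),\qquad D(v,z)=d(v,z_1)+\tfrac12d(v,z_2).$$
The *feature vector* of $v$ is the concatenation $\Psi(v)=(\rho_jQ_{j,v})_{j=1}^\ell$. We write $\langle\Psi,b\rangle$ for the function $v\mapsto\langle\Psi(v),b\rangle$.

**Lemma 5.5.** *(a) The function $\langle\Psi,b\rangle$ is $6\ell\|b\|_\infty$-Lipschitz for $d$.*

*(b) If $f$ is $1$-Lipschitz for $d$, there is $b$ with $\|b\|_\infty\le3\ell$ and $\operatorname{osc}(f-\langle\Psi,b\rangle)\le6\ell2^{-\ell}$.*

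*Proof.* (a) We have $|D(u,z)-D(v,z)|\le\frac32d(u,v)$. Hence $Q_{j,u}\ge\exp(-3d(u,v)/\rho_j)\,Q_{j,v}$ pointwise, which gives $\rho_j\|Q_{j,u}-Q_{j,v}\|_1\le6d(u,v)$. Sum over $j$.

(b) Shift $f$ so that $|f|\le1$. Put $b_1(z)=f(z_1)/\rho_1$, and $b_j(z)=(f(z_1)-f(z_2))/\rho_j$ for $j\ge2$. Then $\langle\Psi(v),b\rangle$ telescopes to the mean of $f$ under $P_{\ell,v}$. By (5), this mean is within $(\ell+1)2^{-\ell}$ of $f(v)$.

Now, for $j\ge2$, replace $b_j(z)$ by $0$ whenever $d(z_1,z_2)>3\ell\rho_j$. This ensures $\|b\|_\infty\le3\ell$. By (5), it changes $\langle\Psi(v),b\rangle$ by at most $2\cdot2^{-\ell}$ for each $j$. The total error at each $v$ is at most $3\ell2^{-\ell}$. □

**The tests.** Each $v\in U$ has one test for each pair $(i,j)$ with $0\le i\le\ell$ and $1\le j\le\ell$. Its coordinates are the triples $(u,z,\sigma)\in U\times U^2\times\{0,\dots,4\}$. Write $\delta(u,z)=D(u,z)-D(v,z)$ and
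$$g_0=0,\qquad g_{1,2}=2d(u,v)\pm\delta(u,z),\qquad g_{3,4}=2d(u,v)\pm(x(u)-x(v)).$$
Then $0\le g_\sigma\le4d(u,v)$. The test is
$$c(u,z,\sigma)=\frac{d(u,v)}{\rho_i}+\frac{D(v,z)}{\rho_j}+\frac{g_\sigma}{\ell\rho_i}.$$
It is linear in $(x,d)$, nonnegative, and zero at $(v,(v,v),0)$.

Consider two forecasts, indicated by superscripts $s$ and $t$. Call $v$ *steady* if, for each of its tests, the two Gibbs vectors are at $\ell_1$-distance at most $\eta$. Put
$$\Delta_0(v)=x^s(v)-x^t(v),\qquad\Delta_j(v)=\rho_j(Q^s_{j,v}-Q^t_{j,v})\quad(1\le j\le\ell).$$

**Lemma 5.6.** *There is an absolute constant $C\ge1$ such that, if $\eta\le10^{-3}$, all steady $v,v'$ satisfy*
$$\sum_{j=0}^\ell\|\Delta_j(v)-\Delta_j(v')\|_1\le C\eta\ell^2\big(d^t(v,v')+2^{-\ell}\big).$$

*Proof.* We first compare a steady element with a random neighbor. We then compare two steady elements through a common neighbor.

*Step 1: reading the tests.* Fix a steady $v$ and one of its tests $(i,j)$. Abbreviate $P=P_{i,v}$, $Q=Q_{j,v}$ and $E_\sigma=\exp(-g_\sigma/(\ell\rho_i))\le1$.

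Block $\sigma$ of the Gibbs vector is $Z\,(P\otimes Q)E_\sigma$, where $Z\in[1/5,1]$ is the mass of block $0$. Since $|Z^s-Z^t|\le\eta$, the vector $(P\otimes Q)E_\sigma$ changes by at most $10\eta$ in $\ell_1$. Applying this to $\sigma=0$ and then to general $\sigma$ gives
$$\|P^s-P^t\|_1\le10\eta,\qquad\|Q^s-Q^t\|_1\le10\eta,\qquad\mathbb E_{P^t\otimes Q^t}|E^s_\sigma-E^t_\sigma|\le20\eta.\tag{6}$$

Say that $u$ is *near* $v$ if $d^s(u,v)$ and $d^t(u,v)$ are both at most $\ell\rho_i$. By (5) and (6),
$$P^t\{u\text{ is not near }v\}\le2^{1-\ell}+10\eta.\tag{7}$$
For near $u$, the exponent in $E_\sigma$ lies in $[-4,0]$ for both forecasts. Hence $|g^s_\sigma-g^t_\sigma|\le\mathrm e^4\ell\rho_i|E^s_\sigma-E^t_\sigma|$. Since $g_1-g_2=2\delta$ and $g_3-g_4=2(x(u)-x(v))$, we obtain
$$\mathbb E_{u\sim P^t}\Big[\mathbf 1_{\rm near}\Big(|\Delta_0(u)-\Delta_0(v)|+\mathbb E_{z\sim Q^t}|\delta^s(u,z)-\delta^t(u,z)|\Big)\Big]=O(\eta\ell\rho_i).\tag{8}$$

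*Step 2: coarse scales.* Suppose that $\tau=2\ell\rho_i/\rho_j\le1$, and let $u$ be near $v$. Then $|\delta(u,z)|/\rho_j\le\tau$ for both forecasts. Define
$$\phi(z)=Q(z)\big(\mathrm e^{-\delta(u,z)/\rho_j}-1\big),\qquad\bar\phi=\sum_z\phi(z).$$
We have $\|\phi\|_1\le2\tau$ and $1+\bar\phi\ge1/\mathrm e$. Moreover,
$$Q_{j,u}-Q_{j,v}=\frac{\phi-\bar\phi\,Q}{1+\bar\phi}.$$
Between the two forecasts, this vector changes by $O(\|\phi^s-\phi^t\|_1+\tau\|Q^s-Q^t\|_1)$. Also,
$$\|\phi^s-\phi^t\|_1\le2\tau\|Q^s-Q^t\|_1+\frac{\mathrm e}{\rho_j}\,\mathbb E_{z\sim Q^t}|\delta^s(u,z)-\delta^t(u,z)|.$$
Multiply by $\rho_j$ and use (6) and (8). This yields
$$\mathbb E_{u\sim P^t_{i,v}}\big[\mathbf 1_{\rm near}\|\Delta_j(u)-\Delta_j(v)\|_1\big]=O(\eta\ell\rho_i)\tag{9}$$
whenever $j\ge1$ and $\rho_j\ge2\ell\rho_i$. By (8), the bound (9) also holds for $j=0$ and every $i$.

*Step 3: two steady elements.* Let $i\le\ell$ be the largest index with $\rho_i\ge d^t(v,v')$. Then $\rho_i\le2d^t(v,v')+2^{-\ell}$, and $P^t_{i,v}\le\mathrm e^2P^t_{i,v'}$ pointwise. By (7), an element $u\sim P^t_{i,v}$ is near both $v$ and $v'$ with probability at least $1/2$.

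If $j=0$ or $\rho_j\ge2\ell\rho_i$, average the triangle inequality through such $u$, and apply (9) to both $v$ and $v'$. This gives $\|\Delta_j(v)-\Delta_j(v')\|_1=O(\eta\ell\rho_i)$.

For every other $j$, (6) directly gives $\|\Delta_j(v)\|_1+\|\Delta_j(v')\|_1\le20\eta\rho_j\le40\eta\ell\rho_i$. Summing over $j$ completes the proof. □

Now set
$$\lambda=\frac\kappa{18\ell^3},\qquad\eta=\frac\lambda{C\ell^2}=\Theta(\ell^{-7}).$$
Algorithm 1 builds the vector at time $t$ from an earlier one, chosen by a binary counter. Errors therefore accumulate over at most $\ell$ steps. Line 4 uses the Lipschitz extension formula of McShane (1934).

---

**Algorithm 1** Lazy vector at local time $t=0,1,2,\dots$

1. Choose $(x^t,d^t)\in K_t$ by Lemma 5.4, using the tests above.
2. If $t=0$, set $y^0=x^0$ and $b^0=0$, and stop.
3. Let $s$ be $t$ with its lowest nonzero bit cleared. Let $W$ be the set of elements that are steady for the forecasts at times $s$ and $t$.
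4. Let $f=x^s-x^t+\langle\Psi^s-\Psi^t,b^s\rangle$. Let $\tilde f(v)=\min_{u\in W}\big(f(u)+\lambda d^t(u,v)\big)$, or $\tilde f=0$ if $W=\emptyset$.
5. Set $y^t=y^s$ on $W$, and $y^t=y^s-f+\tilde f$ outside $W$.
6. Apply Lemma 5.5(b) to $\tilde f/\lambda$ at time $t$, obtaining $b$. Set $b^t=b^s+\lambda b$.

---

**Lemma 5.7.** *In Algorithm 1, $y^t=x^t+r^t+o^t$, where $r^t$ is $\kappa$-Lipschitz for $d^t$ and $\operatorname{osc}(o^t)\le2^{-\ell}$. For each $v$, the value $\tilde y^t(v)=y^t(v)-y^t(\bot)$ changes at most $A=O(\ell^{19})$ times.*

*Proof.* Let $r^t=\langle\Psi^t,b^t\rangle$ and $o^t=y^t-x^t-r^t$. Let $|t|\le\ell$ be the number of ones in the binary expansion of $t$. We show by induction that
$$\|b^t\|_\infty\le3\ell\lambda|t|,\qquad\operatorname{osc}(o^t)\le7\ell\lambda|t|\,2^{-\ell}.$$
Both hold at $t=0$. For $t>0$ we have $|t|=|s|+1$ and $\|b^s\|_\infty\le1$. Lemma 5.6 gives
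$$|f(v)-f(v')|\le\lambda\big(d^t(v,v')+2^{-\ell}\big)\qquad\text{for }v,v'\in W.$$
So $0\le f-\tilde f\le\lambda2^{-\ell}$ on $W$. The function $\tilde f$ is $\lambda$-Lipschitz for $d^t$ on all of $U$. By lines 4 and 5,
$$y^t=x^t+\langle\Psi^t,b^s\rangle+o^s+\tilde f+(f-\tilde f)\mathbf 1_W .$$
Lemma 5.5(b) now gives both inductive bounds. Thus $\operatorname{osc}(o^t)\le2^{-\ell}$, and by Lemma 5.5(a), $r^t$ has Lipschitz constant at most $18\ell^3\lambda=\kappa$.

To count changes, call a time an *event* of $v$ if it starts one of the intervals of Lemma 5.4(a) for some test of $v$. There are $O(\ell^2\cdot\ell^2/\eta^2)=O(\ell^{18})$ events of $v$.

Let $s$ and $t$ be as in line 3, and suppose that $v$ has no event in $(s,t]$. Then $y^t(v)=y^s(v)$. Repeatedly clearing the lowest nonzero bit of $t-1$ reaches $s$ without leaving $[s,t]$, so also $y^{t-1}(v)=y^s(v)$. Hence $y(v)$ does not change at time $t$.

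Each event lies in at most $\ell$ of the intervals $(s,t]$, at most one of each length. So $y(v)$ changes $O(\ell^{19})$ times, and the same is true of $y(\bot)$. □

### 5.5. The algorithm

---

**Algorithm 2** Consistent submodular minimization

1. Draw $\theta$ uniformly from $(0,1/2)$. While $\mathsf{opt}_t=0$, use Lemma 4.1.
2. Start a phase: let $B$ be the current optimum and $\gamma=\epsilon B/(40\ell)$. Restart Algorithm 1.
3. While $\mathsf{opt}_t\le B+\gamma$:
   - Let $K_t$ be the set of forecasts induced by distributions on $\{S:F_t(S)\le B+\gamma\}$.
   - Run one step of Algorithm 1 and output $S_t=\{v\in V:\tilde y^t(v)>\theta\}$.
4. When $\mathsf{opt}_t>B+\gamma$, return to line 2.

---

**Theorem 5.8.** *Let $F_1\le\dots\le F_T$ be submodular functions on $n$ elements with values in $\{0\}\cup[1,N]$, where $n+2,T\le N$. Suppose that the sequence does not depend on $\theta$. Then Algorithm 2 is $\big(1+\epsilon,\,O(\epsilon^{-1}\log^{21}N)\big)$-consistent in expectation.*

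*Proof.* Within a phase, the sets $K_t$ are nonempty nested polytopes, so Lemma 5.7 applies. Each element changes membership at most $A+1$ times per phase. From one phase to the next, $B$ grows by a factor of more than $1+\epsilon/(40\ell)$. So there are $O(\ell^2/\epsilon)$ phases, which proves the consistency bound.

For the approximation, fix $t$. We first extend $F_t-B\ge0$ to a normalized function on $U$. On the lattice $\mathcal L=\{\emptyset,U\}\cup\{S^+:S\subseteq V\}$, define
$$G_0(\emptyset)=G_0(U)=0,\qquad G_0(S^+)=F_t(S)-B.$$
This is submodular on $\mathcal L$, because $\emptyset$ and $U$ are comparable with every member. Let
$$G(X)=\min_{Y\in\mathcal L}\big(G_0(Y)+N|X\triangle Y|\big).$$
The expression being minimized is jointly submodular in $(X,Y)$, so $G$ is submodular. It agrees with $G_0$ on $\mathcal L$, and $0\le G\le N^2$.

The forecast at time $t$ is induced by sets with $G(S^+)\le\gamma$. Lemmas 5.3 and 5.7 give
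$$\hat G(\tilde y^t)\le18\ell\gamma+2N^22^{-\ell}\le20\ell\gamma.$$
We have $\tilde y^t(\bot)=0$ and $\tilde y^t(\top)\ge1-\kappa-2^{-\ell}>1/2$. So the level set of $\tilde y^t$ at $\theta$ is exactly $S_t^+$. Since $G\ge0$,
$$\mathbb E\,F_t(S_t)-B\le2\hat G(\tilde y^t)\le40\ell\gamma=\epsilon B .$$
As $B\le\mathsf{opt}_t$, the theorem follows. □

## 6. Deterministic Minimum Cuts

Algorithm 2 optimizes over distributions on exponentially many sets, and it bounds the cost only in expectation. For cuts we remove both restrictions. A small linear program replaces the distributions, and a threshold that only moves upward replaces the random one.

**Theorem 6.1.** *Consider a directed graph on at most $N$ vertices, under arc insertions with positive integer weights of total at most $N$. There is a deterministic $\operatorname{poly}(N)$-time algorithm for minimum source–sink cut that is $\big(1+\epsilon,\,O(\epsilon^{-1}\log^{41}N)\big)$-consistent. In particular, the arcs may be chosen adaptively.*

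*Proof.* Use Lemma 4.1 while the optimum is zero. After that, work in phases. Let $B$ be the optimum at the start of a phase, and put
$$\gamma=\frac{\epsilon B}{36\ell^2(2A+1)}\in[N2^{-\ell},N].$$
The phase lasts while $\mathsf{opt}_t\le B+\gamma$.

*Forecasts.* Compute an integral maximum flow at the start of the phase. Let $E_t$ consist of its residual arcs of positive capacity, together with the arcs inserted since. Their weights $w_e$ are positive integers of total at most $N$. The weight in $E_t$ leaving $S^+$ is $F_t(S)-B$.

For an arc $e=(u,v)$ define
$$\alpha_e(x,d)=\tfrac12\big(d(u,v)+x(u)-x(v)\big)\in[0,1].$$
Let $K_t$ be the set of all forecasts with $\sum_{e\in E_t}w_e\alpha_e\le\gamma$. These polytopes are nested. For the forecast induced by a single set $S$, the value $\alpha_e$ indicates whether $e$ leaves $S^+$. So $K_t$ is nonempty throughout the phase.

Run Algorithm 1 on these sets, with part (b) of Lemma 5.4 in force.

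*Few thresholds are ever bad.* An arc $e=(u,v)$ leaves $\{\tilde y^t>\theta\}$ exactly when $\theta\in[\tilde y^t(v),\tilde y^t(u))$. By Lemma 5.7, this interval has length at most $2\alpha_e(x^t,d^t)+2^{-\ell}$. It takes at most $2A+1$ different values during the phase.

Let $M(\theta)$ be the total weight of the arcs that leave $\{\tilde y^t>\theta\}$ at some time of the phase at which they are present. By Lemma 5.4(b),
$$\int M(\theta)\,d\theta\le(2A+1)\big(8\ell^2\gamma+N2^{-\ell}\big)\le\frac{\epsilon B}4 .$$
Call $\theta$ *bad at time $t$* if the weight in $E_t$ leaving $\{\tilde y^t>\theta\}$ exceeds $\epsilon B$. By Markov's inequality, the thresholds that are bad at any time in the phase have total measure at most $1/4$.

*The output.* Start the phase with threshold $0$. At time $t$, let $\theta_t$ be the smallest value that is at least the previous threshold and is not bad at time $t$. It exists because the cut weight is a right-continuous step function of $\theta$ that is eventually zero. Output
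$$S_t=\{v\in V:\tilde y^t(v)>\theta_t\}.$$
Every value in $[0,\theta_t)$ has been bad at some time, so $\theta_t\le1/4$. Thus the level set contains $\top$ and not $\bot$, and
$$F_t(S_t)\le B+\epsilon B\le(1+\epsilon)\mathsf{opt}_t .$$

*Consistency.* Within a phase the threshold never decreases. So while $\tilde y(v)$ is constant, $v$ switches sides at most once. This gives at most $2A+2$ switches per phase, counting the one at its start. There are $O(A\ell^3/\epsilon)$ phases, for a total of $O(\ell^{41}/\epsilon)$.

*Running time.* Each $K_t$ is an explicit polytope of polynomial size in the unit cube. There are polynomially many tests, each with polynomially many coordinates, and $2^\ell=\operatorname{poly}(N)$. The payoff (3) is affine in $\xi$ with polynomially bounded coefficients, and a best response of the minimizer is a separable convex program.

Projected gradient ascent against best responses, followed by averaging, therefore reaches the gap $\iota=1/\operatorname{poly}(N)$ in polynomial time. All other steps are maximum flows or explicit formulas, for which inverse-polynomial precision suffices. □

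Since the bound holds for each vertex separately, auxiliary vertices affect it only through $\log N$.

**Corollary 6.2.** *Suppose that edges arrive with positive integer weights of total $\operatorname{poly}(n)$. There are deterministic polynomial-time algorithms that maintain, at all times:*

*(a) a $(1+\epsilon)$-approximate minimum source–sink cut in a directed or undirected hypergraph, with $O(\epsilon^{-1}\operatorname{polylog}n)$ changes per vertex;*

*(b) a $(2+\epsilon)$-approximate multiway cut of an undirected graph with $k$ fixed terminals, with $O(k\epsilon^{-1}\operatorname{polylog}n)$ label changes per vertex.*

*Proof.* (a) A hyperedge with tail $X$, head $Y$ and weight $w$ is cut when the source side meets $X$ and does not contain $Y$. The undirected case is $X=Y$. Following Lawler (1973), take two unused auxiliary vertices $p,q$. Insert arcs of weight $w$ from each vertex of $X$ to $p$, from $p$ to $q$, and from $q$ to each vertex of $Y$. The best placement of $p$ and $q$ costs $w$ if the hyperedge is cut, and $0$ otherwise. Apply Theorem 6.1.

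(b) For each terminal $i$, maintain a $(1+\epsilon/2)$-approximate cut $S^{(i)}$ isolating it from the others. Label $v$ by the least $i$ with $v\in S^{(i)}$, or by $k$ if there is none. Every edge between different labels is cut by some $S^{(i)}$. The optimal isolating cuts have total weight at most twice the optimal multiway cut (Dahlhaus et al., 1994). □

## 7. Conclusions and Future Work

For growing submodular objectives of polynomial range, $\tilde\Theta(1/\epsilon)$ changes per element are necessary and sufficient to stay within a factor $1+\epsilon$ of the optimum in expectation. For directed and hypergraph cuts, the same holds deterministically, at all times, and in polynomial time.

We do not know whether the general theorem can be achieved with polynomially many value queries, or whether its rounding can be made deterministic. The gap between our powers of $\log N$ and the single logarithm in the lower bound also remains open.
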